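\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sat}{\operatorname{sat}}

\title{A Short Proof of Well-posedness up to a Maximal Time for Power-Controlled TCL Populations Governed by Fokker-Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the closed-loop Fokker-Planck system proposed by Zheng, Laparra, Zhu, and Li for the power control of thermostatically controlled loads (TCLs). Their main theorem asserts the existence of a classical solution on every time interval. We show that it is false as stated, and we give a short proof of a corrected theorem. Under the original hypotheses, a unique strong solution exists up to a maximal time. It belongs to the asserted H\"older class exactly when the switching term is H\"older continuous and the initial data are compatible. An explicit inequality on the data guarantees existence on a given interval. When the density of ON loads stays nonnegative, the maximal time is determined exactly. Besides linear parabolic theory, the proof uses a Picard iteration on the scalar control and one exponential barrier.
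\end{abstract}

\section{Introduction}\label{sec:intro}

A large population of thermostatically controlled loads (TCLs) can be described by two Fokker-Planck equations for the temperature distributions of the ON and OFF loads \cite{MC}, and its power consumption can be steered by moving the common set-point \cite{Callaway}. Zheng, Laparra, Zhu, and Li \cite{ZLZL} designed a feedback for this model by input-output linearization. The resulting closed loop is nonlinear and nonlocal, since its drift depends on the boundary values of the solution.

The aim of this paper is to establish the well-posedness of that system by a simple argument. The main result of \cite{ZLZL}, Theorem~1 there, asserts that a solution of class $\HH^{2+\theta,1+\theta/2}$ exists on every interval $[0,T]$, provided that the initial data are of class $\HH^{2+\theta}$, the switching term is bounded, and the mass of ON loads stays away from zero. \emph{This statement is false, so it cannot be proved as printed.} A merely bounded switching term does not allow such regularity. More seriously, the feedback prescribes the mean temperature of the ON loads, and it may drive this mean to the boundary of the temperature range. The control then blows up in finite time, even for smooth compatible data. We therefore keep the hypotheses of \cite{ZLZL} and correct the conclusion. For solutions with a nonnegative ON density, we obtain necessary and sufficient conditions on the data for the original conclusion to hold. For sign-changing solutions we obtain a sufficient condition.

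The closest earlier work is that of Dreyer, Huth, Mielke, Rehberg, and Winkler \cite{DHMRW}, on a Fokker-Planck equation with a prescribed first moment and no source term. Using estimates of the relative entropy and its dissipation, they proved that nonnegative solutions exist as long as the mean stays inside the interval. In the absence of switching, our existence criterion for nonnegative solutions is thus essentially theirs. The associated reflected McKean-Vlasov equation is solved in \cite{Coghi} by a particle approximation. Both works concern probability densities, whereas here the mass varies and the solution may change sign.

We work with the cumulative distribution of the ON loads, which solves a Dirichlet problem. Suppose that the modulus of the control first reaches a large level $K$. A barrier then bounds the density at each endpoint by about $K$ times the mass near that endpoint. By the feedback law, a nonnegative density must have almost all of its mass near one endpoint, which is impossible while its mean stays inside the interval. The ingredients are known. Lepoutre, Meunier, and Muller \cite{LMM} applied comparison arguments and Chebyshev's inequality to the cumulative distribution in a half-line model with a boundary-driven drift. Exponential barriers are the classical tool for boundary gradient estimates, notably in the supercooled Stefan problem (see, e.g., \cite{FP}).

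The contributions of this paper are:
\begin{itemize}
\item a proof of the corrected theorem that needs no quasilinear theory, smoothing of the data, compactness argument, or entropy estimate;
\item uniqueness without the additional hypothesis on boundary values made in \cite[Theorem~2]{ZLZL};
\item explicit counterexamples to the original statement.
\end{itemize}

Section~\ref{sec:model} recalls the model and the control law. Well-posedness is proved in Section~\ref{sec:wp}, and the stability estimates of \cite{ZLZL} are recovered on the interval of existence in Section~\ref{sec:stab}. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:concl} concludes. The appendix states the linear results that we cite and proves one lemma. No result of \cite{ZLZL} is assumed.

\medskip
\noindent\textbf{Notations:} Let $Q_T=(0,1)\times(0,T)$ and $z^\pm=\max\{\pm z,0\}$, and let $\|\cdot\|_p$ be the norm of $L^p(0,1)$. The space $W^{2,1}_p(Q_T)$ consists of the functions $z$ with $z,z_x,z_{xx},z_t\in L^p(Q_T)$. The H\"older spaces $\HH^{l}$ and $\HH^{l,l/2}$ are those of \cite[Chap.~I]{LSU}. We write $\sat_K(s)=\max\{-K,\min\{s,K\}\}$ and $\inf\emptyset=\infty$.

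\section{Aggregate Model and Control Law}\label{sec:model}

\subsection{The Closed-loop System}

The densities $w$ and $v$ of the ON and OFF loads on a temperature range $(\underline{x},\overline{x})$ satisfy
\begin{subequations}\label{eq:fp}
\begin{align}
&w_t=\big(\beta w_x-(\alpha_1-u)w\big)_x+\delta,\qquad v_t=\big(\beta v_x-(\alpha_0-u)v\big)_x-\delta,\label{eq:pde}\\
&\beta w_x-(\alpha_1-u)w=\beta v_x-(\alpha_0-u)v=0\quad\text{at }x=\underline{x},\ \overline{x},\label{eq:bc}\\
&w(\cdot,0)=w^0,\qquad v(\cdot,0)=v^0.\label{eq:ic}
\end{align}
\end{subequations}
Here $\beta>0$, the drifts $\alpha_0(x)$ and $\alpha_1(x)$ are affine, $\delta(x,t)$ is the given switching term, and $u(t)$ is the control. The regulation error and the feedback of \cite{ZLZL} are
\begin{subequations}\label{eq:law}
\begin{align}
e(t)&=\frac P\eta\int_{\underline{x}}^{\overline{x}}(ax+b)w\dd x-y_d,\\
u(t)\int_{\underline{x}}^{\overline{x}}w\dd x&=\beta\big(w(\underline{x},t)-w(\overline{x},t)\big)+\int_{\underline{x}}^{\overline{x}}\alpha_1w\dd x+\frac{\eta k_0}{aP}\,e(t),\label{eq:u}
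\end{align}
\end{subequations}
where $P,\eta,k_0>0$, $a\neq0$, and $b,y_d\in\mathbb R$.

We may assume that $(\underline{x},\overline{x})=(0,1)$ and $\beta=1$. Indeed, put $L=\overline{x}-\underline{x}$ and use $(x-\underline{x})/L$ and $\beta t/L^2$ as variables. The system keeps its form if we multiply $(w,v)$ by $L$, $(\alpha_0,\alpha_1,u)$ by $L/\beta$, $\delta$ by $L^3/\beta$, and $k_0$ by $L^2/\beta$, and replace $(a,b)$ by $(aL,a\underline{x}+b)$.

A (strong) \emph{solution in $Q_T$} consists of $w,v\in W^{2,1}_2(Q_T)\subset C(\overline{Q}_T)$ and $u\in C([0,T])$ satisfying \eqref{eq:pde} a.e., \eqref{eq:bc} for a.e.\ $t$, and \eqref{eq:ic}. It is a solution of the \emph{closed-loop system} if \eqref{eq:law} also holds.

\subsection{Mass and First Moment}

The following functions depend only on the data, because $e(0)$ is determined by $w^0$:
\begin{align*}
m(t)&=\int_0^1w^0\dd x+\iint_{Q_t}\delta, &
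N(t)&=\int_0^1(w^0)^-\dd x+\iint_{Q_t}\delta^-,\\
\Gamma(t)&=\frac P\eta\int_0^1(ax+b)\delta\dd x, &
E(t)&=e(0)\ee^{-k_0t}+\int_0^t\ee^{-k_0(t-s)}\Gamma(s)\dd s,\\
q(t)&=\frac1a\Big(\frac\eta P\big(y_d+E(t)\big)-b\,m(t)\Big), &
d(t)&=\min\{q(t),\,m(t)-q(t)\}.
\end{align*}
The next two propositions are versions of \cite[Propositions~2 and~3, Theorem~3]{ZLZL}. In their proofs, $J=w_x-(\alpha_1-u)w$.

\begin{proposition}\label{prop:mass}
Every solution of \eqref{eq:fp} satisfies $\int_0^1w\dd x=m(t)$ and
\begin{equation}\label{eq:L1}
\|w^\pm(\cdot,t)\|_1\le\|(w^0)^\pm\|_1\pm\iint_{Q_t\cap\{\pm w>0\}}\delta .
\end{equation}
In particular, $\|w^-(\cdot,t)\|_1\le N(t)$. The same statements hold for $v$, with $(v^0,-\delta)$ in place of $(w^0,\delta)$.
\end{proposition}

\begin{proof}
Integrating $w_t=J_x+\delta$ gives the mass. For a.e.\ $t$, the function $J(\cdot,t)$ is absolutely continuous, vanishes at $0$ and $1$, and equals $w_x$ wherever $w=0$. Hence $J(x_2,t)\le0\le J(x_1,t)$ for each component $(x_1,x_2)$ of $\{x\in(0,1):w(x,t)>0\}$. Summing over the components, we obtain
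\[
\frac{\mathrm d}{\mathrm dt}\int_0^1w^+\dd x=\int_{\{w>0\}}(J_x+\delta)\dd x\le\int_{\{w>0\}}\delta\dd x .
\]
The same argument applies to $-w$ and $\pm v$.
\end{proof}

\begin{proposition}\label{prop:moment}
Every solution of the closed-loop system satisfies $e=E$ and $\int_0^1xw\dd x=q(t)$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:u} says that $\int_0^1J\dd x=\frac{\eta k_0}{aP}e$. Integration by parts therefore gives
\[
e'=-\frac{aP}{\eta}\int_0^1J\dd x+\Gamma=-k_0e+\Gamma .
\]
Thus $e=E$, and the definition of $e$ yields the first moment.
\end{proof}

When $m>0$, the ratio $q/m$ is thus the prescribed mean temperature of the ON loads, and $d>0$ means that it lies in $(0,1)$.

\section{Well-posedness of the Closed-loop System}\label{sec:wp}

We make the assumptions of \cite{ZLZL}: for some $\theta\in(0,1)$ and $\delta_0>0$,
\begin{equation}\label{eq:A}
w^0,v^0\in\HH^{2+\theta}([0,1]),\qquad\delta\in L^\infty(Q_\infty),\qquad m(t)\ge\delta_0\quad\text{for all }t\ge0 .
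\end{equation}
The case $m\le-\delta_0$, also allowed there, reduces to this one by changing the signs of $w,v,\delta$, and $y_d$. By Proposition~\ref{prop:mass}, the denominator in the feedback is known in advance. Hence \eqref{eq:u} is equivalent to $u=F[w]$, where
\begin{equation}\label{eq:F}
F[w](t)=\frac1{m(t)}\Big(w(0,t)-w(1,t)+\int_0^1\alpha_1w\dd x+\frac{\eta k_0}{aP}\,e(t)\Big)
\end{equation}
is \emph{affine} in $w$. Its initial value $u^0$ is determined by $w^0$. For H\"older regularity we shall need the following condition:
\begin{itemize}
\item[(H)] $\delta$ agrees a.e.\ in $Q_T$ with a function in $\HH^{\theta,\theta/2}(\overline{Q}_T)$, and $(w^0,v^0,u^0)$ satisfies \eqref{eq:bc}.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}. There is $T^*\in(0,\infty]$ such that the closed-loop system has a solution in $Q_T$ if and only if $T<T^*$. This solution is unique and has the following properties.
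\begin{enumerate}
\item[(i)] For $T<T^*$, both $w$ and $v$ belong to $\HH^{2+\theta,1+\theta/2}(\overline{Q}_T)$ if and only if \textup{(H)} holds.
\item[(ii)] If $T^*<\infty$, then $u$ is unbounded on $[0,T^*)$ and
\begin{equation}\label{eq:crit}
d(T^*)\le2\limsup_{t\uparrow T^*}\|w^-(\cdot,t)\|_1\le2N(T^*).
\end{equation}
In particular, the solution exists in $Q_T$ whenever $d>2N$ on $[0,T]$.
\item[(iii)] If $w\ge0$ for $t<T^*$, as is the case when $w^0\ge0$ and $\delta\ge0$, then
\[
T^*=\inf\{t\ge0:\ d(t)\le0\}.
\]
\end{enumerate}
\end{theorem}

The only obstacle to existence is the pair of boundary values in \eqref{eq:F}, which the $L^1$ estimate does not control. We first remove it by saturating the control.

\begin{lemma}\label{lem:sat}
Assume \eqref{eq:A}, and let $K>|u^0|$ and $T>0$. System \eqref{eq:fp} with $u=\sat_K(F[w])$ has a unique solution in $Q_T$. The cumulative distribution $W(x,t)=\int_0^xw(\xi,t)\dd\xi$ belongs to $W^{2,1}_4(Q_T)$ and satisfies
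\begin{equation}\label{eq:W}
\begin{gathered}
W_t-W_{xx}+(\alpha_1-u)W_x=\int_0^x\delta\dd\xi,\\
W(0,t)=0,\qquad W(1,t)=m(t),\qquad W(x,0)=\int_0^xw^0\dd\xi .
\end{gathered}
\end{equation}
If \textup{(H)} holds, then $w,v\in\HH^{2+\theta,1+\theta/2}(\overline{Q}_T)$.
\end{lemma}

\begin{proof}
This is a Picard iteration on $u$, carried out in Appendix~\ref{app:sat}.
\end{proof}

The following boundary estimate will tell us when the saturation can be reached.

\begin{lemma}\label{lem:barrier}
Let $0<T^*<\infty$. Suppose that $U\in W^{2,1}_4(Q_T)$ and $h\in L^\infty(Q_T)$ for every $T<T^*$, and that, for some constants $C_0$ and $A$,
\[
U_t-U_{xx}+hU_x\le C_0,\qquad U(0,t)=0,\qquad\limsup_{(x,t)\to(0,T^*)}U(x,t)<A .
\]
Then there are $\tau<T^*$ and $\lambda_0$ such that $U_x(0,T)\le A\lambda$ whenever $\tau<T<T^*$, $\lambda\ge\lambda_0$, and $|h|\le\lambda-1$ in $Q_T$.
\end{lemma}

\begin{proof}
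The functions $U$ and $U_x$ are continuous, and $A>0$ because $U(0,t)=0$. Choose $A'<A$, $r\in(0,1)$, and $\tau\in(0,T^*)$ such that $U\le A'$ on $[0,r]\times[\tau,T^*)$. Put
\[
\psi(x)=A(1-\ee^{-\lambda x}),\qquad\ell=\frac{\ln\lambda}{2\lambda},
\]
so that $\psi'\ge A\sqrt\lambda$ on $[0,\ell]$. Take $\lambda_0>1$ so large that, for $\lambda\ge\lambda_0$,
\[
\ell\le r,\qquad A\sqrt\lambda\ge\max\{C_0,\|U_x(\cdot,\tau)\|_\infty\},\qquad\psi(\ell)=A(1-\lambda^{-1/2})\ge A' .
\]
Then $U\le\psi$ on the bottom and the two sides of $(0,\ell)\times(\tau,T)$. Inside this rectangle,
\[
-\psi''+h\psi'=(\lambda+h)\psi'\ge\psi'\ge C_0 .
\]
The comparison principle gives $U\le\psi$ throughout. Both functions vanish at $x=0$, so $U_x(0,T)\le\psi'(0)=A\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Existence, uniqueness, and regularity.}
For $K>|u^0|$, Lemma~\ref{lem:sat} gives a unique saturated solution for all times. Let $T_K\in(0,\infty]$ be the first time at which its control has modulus $K$, and set $T^*=\sup_KT_K$. The saturated solution solves the closed-loop system in $Q_T$ for every finite $T\le T_K$. Conversely, a closed-loop solution in $Q_T$ is the saturated solution for every $K>\max_{[0,T]}|u|$, and $T<T_K$ for these $K$. This proves uniqueness, and existence exactly for $T<T^*$.

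Condition (H) is sufficient in (i) by Lemma~\ref{lem:sat}. Conversely, if $w,v\in\HH^{2+\theta,1+\theta/2}(\overline{Q}_T)$, then $u=F[w]$ is Lipschitz. So \eqref{eq:pde} represents $\delta$ a.e.\ by a function in $\HH^{\theta,\theta/2}(\overline{Q}_T)$, and \eqref{eq:bc} holds at $t=0$ by continuity.

\smallskip
\noindent\textbf{Step 2: Proof of (ii).}
Let $T^*<\infty$. By Step~1, $T_K<T^*$, $T_K\to T^*$ as $K\to\infty$, and
\begin{equation}\label{eq:record}
\max_{[0,T_K]}|u|=|u(T_K)|=K .
\end{equation}
Write $m_*=m(T^*)$, $q_*=q(T^*)$, and $\nu=\limsup_{t\uparrow T^*}\|w^-(\cdot,t)\|_1$. Proposition~\ref{prop:mass} gives $\nu\le N(T^*)$. Along with $W$, consider $\widetilde W(x,t)=\int_{1-x}^1w\dd\xi$. By \eqref{eq:W},
\[
\widetilde W_t-\widetilde W_{xx}-\big(\alpha_1(1-x)-u\big)\widetilde W_x=\int_{1-x}^1\delta\dd\xi,\qquad\widetilde W(0,t)=0 .
\]
Since the mass and the first moment of $w$ are $m$ and $q$, we have $-W\le\|w^-\|_1$, $-\widetilde W\le\|w^-\|_1$, and
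\begin{align*}
(1-x)W&\le\int_0^1(1-\xi)w^+\dd\xi\le m-q+\|w^-\|_1,\\
(1-x)\widetilde W&\le\int_0^1\xi w^+\dd\xi\le q+\|w^-\|_1 .
\end{align*}
Fix $\varepsilon>0$. Apply Lemma~\ref{lem:barrier} to $\pm W$ and $\pm\widetilde W$, with $C_0=\|\delta\|_{L^\infty(Q_\infty)}$, $T=T_K$, and $\lambda=K+\|\alpha_1\|_\infty+1$. For all large $K$, it yields
\begin{align*}
-(\nu+\varepsilon)\lambda&\le w(0,T_K)\le(m_*-q_*+\nu+\varepsilon)\lambda,\\
-(\nu+\varepsilon)\lambda&\le w(1,T_K)\le(q_*+\nu+\varepsilon)\lambda .
\end{align*}
The remaining terms in \eqref{eq:F} are bounded on $[0,T^*)$ by \eqref{eq:L1}. Hence \eqref{eq:record} implies
\[
m(T_K)K\le\big(\max\{q_*,m_*-q_*\}+2\nu+2\varepsilon\big)\lambda+C,
\]
with $C$ independent of $K$. Divide by $K$, let $K\to\infty$, and then let $\varepsilon\to0$. We obtain
\[
d(T^*)=m_*-\max\{q_*,m_*-q_*\}\le2\nu,
\]
which proves \eqref{eq:crit}.

\smallskip
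\noindent\textbf{Step 3: Proof of (iii).}
If $w^0\ge0$ and $\delta\ge0$, then $N=0$, so $w\ge0$. Now suppose only that $w\ge0$ for $t<T^*$. As $w$ has positive mass, both $q=\int_0^1xw\dd x$ and $m-q=\int_0^1(1-x)w\dd x$ are positive. Thus $d>0$ on $[0,T^*)$. If $T^*<\infty$, then $d(T^*)\le0$ by \eqref{eq:crit}.
\end{proof}

\section{Stability Analysis}\label{sec:stab}

The estimates of \cite[Theorems~3 and~4]{ZLZL} hold for strong solutions on their whole interval of existence.

\begin{theorem}\label{thm:stab}
Assume \eqref{eq:A}. For the closed-loop solution, $\int_0^1(w+v)\dd x$ is constant, and the following hold for $0\le t<T^*$.
\begin{enumerate}
\item[(i)] If $|\Gamma|\le\Gamma_\infty$, then $|e(t)|\le|e(0)|\ee^{-k_0t}+\dfrac{\Gamma_\infty}{k_0}\big(1-\ee^{-k_0t}\big)$.
\item[(ii)] If $\big|\iint_Q\delta\big|\le M$ for every measurable $Q\subset Q_\infty$, then
\[
\|w(\cdot,t)\|_1\le\|w^0\|_1+2M,\qquad\|v(\cdot,t)\|_1\le\|v^0\|_1+2M .
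\]
\end{enumerate}
\end{theorem}

\begin{proof}
Adding the mass identities for $w$ and $v$ gives the conservation law. Claim (i) follows from $e=E$. For (ii), add the two inequalities \eqref{eq:L1}, and do the same for $v$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

In the following examples, $w^0=v^0\in C_c^\infty(0,1)$ is nonnegative, with mass $1$ and first moment $1/2$. The drifts and the gain are arbitrary. Assumption \eqref{eq:A} holds in each case, and the initial data satisfy \eqref{eq:bc}.

\begin{example}[An unreachable demand]\label{ex:blow}
Let $\delta=0$, so that (H) holds. Then $m=1$ and
\[
q(t)=q_d+\big(\tfrac12-q_d\big)\ee^{-k_0t},\qquad q_d=\frac1a\Big(\frac{\eta y_d}P-b\Big).
\]
By Theorem~\ref{thm:main}(iii), the solution is global if and only if $0\le q_d\le1$. For instance, $P=\eta$, $a=1$, $b=0$, and $y_d=3/2$ give $T^*=(\ln2)/k_0$. Nonexistence for $T\ge(\ln2)/k_0$ needs only Propositions~\ref{prop:mass} and~\ref{prop:moment}: at time $(\ln2)/k_0$, the function $w$ would be nonnegative on $(0,1)$ with mass $1$ and first moment $1$.
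\end{example}

\begin{example}[Blow-up caused by switching]
Let $P=\eta$, $a=b=1$, and $y_d=3/2$, so that $e(0)=0$. Take $0\le\delta\in C_c^\infty(Q_\infty)$ with integral $1$. As $t\to\infty$, we have $m\to2$ and $E\to0$, and hence $q\to-1/2$. Therefore $T^*<\infty$, although (H) holds and the initial error is zero.
\end{example}

\begin{example}[Failure of regularity]
Let $\delta=1$ for $x<1/2$ and $\delta=0$ otherwise. By Theorem~\ref{thm:main}(i), there is no solution of class $\HH^{2+\theta,1+\theta/2}(\overline{Q}_T)$ for any $T>0$.
\end{example}

\begin{remark}
Step~4 of the proof of \cite[Lemma~1]{ZLZL} infers that a sequence of continuous functions is uniformly bounded from its boundedness in $L^1$. This inference is not valid, since it overlooks concentration. Lemma~\ref{lem:barrier} and the moment identity take the place of that step.
\end{remark}

\section{Conclusion}\label{sec:concl}

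Under the hypotheses of \cite{ZLZL}, the closed-loop system has a unique solution up to a maximal time, which may be finite. If the ON density stays nonnegative, the solution exists exactly as long as the prescribed mean temperature remains inside the temperature range. The saturated feedback is well posed for all times, although the linear error equation is guaranteed only while the saturation is inactive. For sign-changing solutions we have proved the sufficient condition $d>2N$, but we have not determined the maximal time.

\appendix
\section{Appendix}

\subsection{Results on Linear Parabolic Equations}\label{app:lin}

We use the comparison principle in the following form. Let $Z$ be of class $W^{2,1}_2$ on a rectangle, and let $h$ be bounded. If $Z_t-Z_{xx}+hZ_x\le0$, and $Z\le0$ on the parabolic boundary (the bottom and the two sides), then $Z\le0$. Indeed, testing with $Z^+$ gives
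\[
\frac{\mathrm d}{\mathrm dt}\int(Z^+)^2\dd x\le\frac12\|h\|_{L^\infty}^2\int(Z^+)^2\dd x,
\]
and Gronwall's inequality applies. We also cite three standard results, in which $3<p<\infty$.

\begin{enumerate}
\item[(L1)] \emph{Embeddings} \cite[Chap.~II, Lemma~3.3]{LSU}. The space $W^{2,1}_2(Q_T)$ embeds continuously in $C(\overline{Q}_T)$, and $W^{2,1}_p(Q_T)$ embeds continuously in $\HH^{1+\gamma,(1+\gamma)/2}(\overline{Q}_T)$ for $0<\gamma<1-3/p$.

\item[(L2)] \emph{Dirichlet problem} \cite[Chap.~IV, Theorem~9.1]{LSU}. Let $h\in L^\infty(Q_T)$, $f\in L^p(Q_T)$, and $\Phi\in W^{2,1}_p(Q_T)$. The equation $Z_t-Z_{xx}+hZ_x=f$ has a unique solution $Z\in W^{2,1}_p(Q_T)$ equal to $\Phi$ on the parabolic boundary. It satisfies
\[
\|Z\|_{W^{2,1}_p}\le C\big(\|f\|_{L^p}+\|\Phi\|_{W^{2,1}_p}\big),
\]
where $C$ depends only on $p$, $T$, and a bound for $|h|$.

\item[(L3)] \emph{Neumann problem} \cite[Theorem~2.1]{DHP}, \cite[Chap.~IV, Theorem~5.3]{LSU}. Let $z^0\in\HH^{2+\theta}([0,1])$ and $f\in L^p(Q_T)$. Let $g_0,g_1$ be H\"older continuous on $[0,T]$ with every exponent below $1/2$, so that they belong to the trace spaces $W_2^{1/4}(0,T)$ and $W_p^{1/2-1/(2p)}(0,T)$. Then
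\[
z_t-z_{xx}=f,\qquad z_x(j,t)=g_j(t)\quad(j=0,1),\qquad z(\cdot,0)=z^0
\]
has a unique solution $z\in W^{2,1}_2(Q_T)$. If $g_j(0)=z^0_x(j)$ for $j=0,1$, then $z\in W^{2,1}_p(Q_T)$. If, in addition, $f\in\HH^{\theta,\theta/2}(\overline{Q}_T)$ and $g_0,g_1\in\HH^{(1+\theta)/2}([0,T])$, then $z\in\HH^{2+\theta,1+\theta/2}(\overline{Q}_T)$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:sat}}\label{app:sat}

\noindent\textbf{Step 1: The control.}
Let $B=\{u\in C([0,T]):|u|\le K\}$. For $u\in B$, apply (L2) with $\Phi=\int_0^xw^0\dd\xi+x\big(m(t)-m(0)\big)$. This gives a solution $W^u$ of \eqref{eq:W} that lies in $W^{2,1}_p(Q_T)$ for every finite $p$. By (L1), $w^u=W^u_x$ is continuous and bounded uniformly in $u\in B$. Define $\Lambda:B\to B$ by $\Lambda u=\sat_K(F[w^u])$.

The difference $Z=W^{u_1}-W^{u_2}$ vanishes on the parabolic boundary and solves
\[
Z_t-Z_{xx}+(\alpha_1-u_1)Z_x=(u_1-u_2)w^{u_2}.
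\]
Setting the right-hand side to zero after time $t$ does not change $Z$ in $Q_t$. Hence \eqref{eq:F}, together with (L1) and (L2) for $p=4$, gives
\[
|\Lambda u_1(t)-\Lambda u_2(t)|^4\le C_1\|Z_x(\cdot,t)\|_\infty^4\le C_2\int_0^t|u_1-u_2|^4\dd s,
\]
with constants independent of $t$, $u_1$, and $u_2$. By induction, $\Lambda^n$ has Lipschitz constant at most $\big((C_2T)^n/n!\big)^{1/4}$, which is less than $1$ for large $n$. So $\Lambda$ has exactly one fixed point $u$.

For any solution of the saturated system, integration in $x$ shows that the cumulative distribution of $w$ solves \eqref{eq:W}. By comparison, its control is a fixed point of $\Lambda$. This determines $u$ and $w$, and then $v$ by the same linear uniqueness.

\smallskip
\noindent\textbf{Step 2: The densities.}
Let $u$ be the fixed point, and put $W=W^u$, $w=W_x$, and $h=\alpha_1-u$. Then $w_x\in L^p(Q_T)$ for every finite $p$. By (L1), $w$, and hence $u$, is H\"older continuous in $t$ with every exponent below $1/2$. Let $z$ be given by (L3) with
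\begin{equation}\label{eq:data}
z^0=w^0,\qquad f=\delta-(hw)_x,\qquad g_j=(hw)(j,\cdot).
\end{equation}
Its primitive $Y=\int_0^xz\dd\xi$ satisfies
\[
Y_t-Y_{xx}=\int_0^x\delta\dd\xi-hw=W_t-W_{xx},\qquad\frac{\mathrm d}{\mathrm dt}Y(1,t)=m'(t).
\]
Thus $Y-W$ solves the heat equation and vanishes on the parabolic boundary, so $z=w$. This shows that $w\in W^{2,1}_2(Q_T)$ satisfies its part of \eqref{eq:fp}.

The same linear construction gives $v$. We keep this $u$, and replace $(\alpha_1,w^0,\delta)$ by $(\alpha_0,v^0,-\delta)$ in \eqref{eq:W}, including its boundary value $m$, and in \eqref{eq:data}.

\smallskip
\noindent\textbf{Step 3: H\"older regularity.}
Assume (H). Since $u(0)=u^0$, we have $g_j(0)=w^0_x(j)$, so $w\in W^{2,1}_p(Q_T)$ for every finite $p$ by (L3). Then (L1) gives $w\in\HH^{1+\theta,(1+\theta)/2}(\overline{Q}_T)$. As $1/m$ and $\sat_K$ are Lipschitz, $u$ and $g_j$ belong to $\HH^{(1+\theta)/2}([0,T])$, and $f\in\HH^{\theta,\theta/2}(\overline{Q}_T)$. The last assertion of (L3) yields $w\in\HH^{2+\theta,1+\theta/2}(\overline{Q}_T)$. The same reasoning then applies to $v$.\qed

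\end{document}
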